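\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Order-invariant recursive density estimators: the optimal rates and their attainment using Bernstein polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\emph{The usual recursive density estimators depend on the order in which the data arrive. We determine the cost of removing this dependence, over all recursive algorithms. An order-invariant estimator whose state at some time $n$ consists of fewer than $n$ piecewise smooth statistics is inconsistent. If the state occupies $O(n^{\mu})$ bits on average, $0<\mu<1$, the optimal mean integrated squared error for densities of smoothness $s$ is of exact order $n^{-2s\mu/(2s\mu+1)}$. An estimator built on Bernstein polynomials attains this rate, edges included. The classical rate $n^{-2s/(2s+1)}$ is out of reach with any finite memory, and a series test tells how closely it can be approached. Lastly, we find, up to a logarithm, the smallest dependence on the order that is compatible with the classical rate.}
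\end{abstract}

\section{Introduction}
Since \cite{Ros56} and \cite{Par62}, densities have mostly been estimated by averaging a kernel whose resolution is tuned to the sample size. For a density $f$ on $[0,1]$, a typical example is the estimator of \cite{Vit75},
\begin{equation}\label{eq:vitale}
\widetilde f_n(x)=m\sum_{k=0}^{m-1}\Big[F_n\Big(\frac{k+1}{m}\Big)-F_n\Big(\frac km\Big)\Big]b_k(m-1,x),
\qquad b_k(m,x)=\binom mk x^k(1-x)^{m-k},
\end{equation}
where $F_n$ is the empirical distribution function of $X_1,\dots,X_n$. It is symmetric in the observations, but it must be recomputed from the raw data when $m$ grows. Recursive estimators \citep{Wol69,Yam71,Mok09} avoid this by means of the scheme of \cite{Rob51},
\begin{equation}\label{eq:RM}
f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nZ_n(x),
\end{equation}
where $Z_n$ is built from $X_n$ at the resolution in force at time $n$. \cite{Sla19} took for $Z_n$ the bias-corrected Bernstein kernel of \cite{Leb10}. With four derivatives they obtained a mean integrated squared error ($MISE$) of order $n^{-8/9}$, with a slightly larger constant than Leblanc's.

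The scheme \eqref{eq:RM} smooths early observations more than late ones. The same data read in another order therefore give another curve, and averaging over all orders lowers the $MISE$. For a related recursion, \cite{Tok09} recommend such an average, which requires keeping the data. This raises a question: is the dependence on the order a defect of \eqref{eq:RM}, or of recursion itself? In other words, can an estimator be updated from a small summary, treat all observations alike as \eqref{eq:vitale} does, and remain accurate?

We answer this question for arbitrary recursive algorithms, linear or not. The positive results rest on the following construction. Fix a degree $r\ge0$, and let $d_0,\dots,d_r$ be the polynomials of degree at most $r$ that are dual to the Bernstein basis: $\int_0^1d_k(t)b_l(r,t)\,dt=\mathbb I_{\{k=l\}}$. A \emph{level} is a triple $(m,M,p)$, where $m$ and $M\ge m^{r+2}$ are powers of two and $0<p\le1$. Its cells are $I_j=[j/m,(j+1)/m)$, $0\le j<m$, the last one being closed. For $y\in[0,1)$ put
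\[
j=\lfloor my\rfloor,\qquad t=\frac mM\lfloor My\rfloor-j,\qquad u=My-\lfloor My\rfloor .
\]
The level \emph{retains} $y$ if $u<p$. In that case $y$ receives the \emph{label} $(j,k)$, where $k$ is determined by
\[
\sum_{l<k}b_l(r,t)\le \frac up<\sum_{l\le k}b_l(r,t).
\]
Set $Z(y;x)=(m/p)\,d_k(mx-j)\,\mathbb I_{\{x\in I_j\}}$ if $y$ has label $(j,k)$, and $Z(y;x)=0$ if $y$ is not retained. The estimator of the level is
\begin{equation}\label{eq:level}
f_n^{(m,M,p)}(x)=\frac1n\sum_{i=1}^nZ(X_i;x).
\end{equation}
It obeys \eqref{eq:RM} with $\gamma_n=1/n$, and it depends only on the number of occurrences of each label. We run infinitely many levels from the first observation on. The fine levels retain so few points that the total memory stays small. Selecting items by their digits is a classical device of streaming algorithms \citep{Fla85}.

Our main aim is to prove that this construction is optimal. Let $s$ be the smoothness of $f$. With $O(n^\mu)$ bits at time $n$, the best $MISE$ of an order-invariant estimator is of order
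\[
n^{-2s\mu/(2s\mu+1)},
\]
as if the smoothness were $s\mu$. Without invariance, the classical rate $n^{-2s/(2s+1)}$ is available for every $\mu>1/(2s+1)$. We also treat real-valued states, memory that is finite but otherwise unrestricted, and approximate invariance.

The efficiency of on-line kernel estimators was studied by \cite{Hal94}. In regression, \cite{Qua22} found the number of memory units needed for a given one-pass rate; their estimator depends on the order. \cite{Zhu17} limit the bits of the final estimate, and \cite{Wu26} limit the working bits for a Gaussian mean with a known horizon. These works do not impose symmetry. In computer science, \cite{Fel06} showed that symmetric functions computable on a stream can also be computed by merging summaries, and they separated the two models on specially designed problems. \cite{Li14} reduced algorithms that handle deletions to linear sketches. For counting distinct elements, giving up mergeability is known to improve constants \citep{Pet21}. For parametric models, the preprint \cite{Ord26} shows that order invariance of the natural gradient recursion forces an exponential family. We know of no published lower bound on the risk of order-invariant recursive density estimators that goes beyond the bounds valid for all recursive estimators.

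Section~\ref{sec:ass} describes the framework, and Section~\ref{sec:main} states the results. Section~\ref{sec:app} applies them, and Section~\ref{sec:con} concludes. All proofs are collected in Appendix~\ref{sec:proofs}.

\section{Assumptions and Notations}\label{sec:ass}
\begin{defi}
A \emph{recursive estimator} is a sequence
\[
S_n=\Phi_n(S_{n-1},X_n,\omega),\qquad f_n=\Psi_n(S_n,\omega)\in L^2[0,1],\qquad n\ge1,
\]
where $S_0$ is constant, $\Phi_n$ and $\Psi_n$ are arbitrary measurable maps, and the \emph{seed} $\omega$ is a random element with a fixed law, independent of the data. We call $S_n$ the \emph{state}. The estimator is \emph{non-randomized} if it does not use $\omega$.
\end{defi}

Fix $s>0$ and $L>1$, and let $r=\lceil s\rceil-1$. Denote by $\Sigma$ the set of densities on $[0,1]$ such that $|f^{(j)}|\le L$ for $0\le j\le r$ and $|f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{s-r}$ for all $x,y$. The results refer to the following assumptions.
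\begin{description}
\item[$(A1)$] $X_1,X_2,\dots$ are independent, with a common density $f\in\Sigma$.
\item[$(A2)$] For each $n$ and each $\omega$, $f_n$ is a symmetric function of $X_1,\dots,X_n$.
\item[$(A3)$] Each state $S_n$ is a finite binary string, of length $\len(S_n)$.
\item[$(A4)$] For some $A>0$ and $\mu\in(0,1)$, $\sup_{f\in\Sigma}\E\len(S_n)\le An^\mu$ for all $n\ge1$.
\end{description}
\begin{itemize}
\item Under $(A1)$ alone, the minimax $MISE$ is of order $n^{-2s/(2s+1)}$ \citep[see][]{Tsy09}.
\item Assumption $(A2)$ is what we call \emph{order invariance}. It concerns the estimate only; the state may depend on the order. It is imposed for each seed, as in \cite{Fel06}.
\item In $(A3)$ and $(A4)$, the seed, the clock and the computations within an update are free. Only what is carried from one observation to the next is counted.
\end{itemize}

\begin{rem}
The memory is tied to the current sample size, because a recursive estimator does not know when the stream will end. This matters. If a final size $N$ is known, and memory of order $N^{1/(2s+1)}\log N$ bits is available from the start, then a single level with $p=1$ is order-invariant and has the classical rate at time $N$.
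\end{rem}

We write $\|\cdot\|$ for $L^2$ norms, $|\cdot|$ for Euclidean norms and $\|\cdot\|_F$ for the Frobenius norm. Let $\bar f_n$ be the average of $f_n$ over the $n!$ orderings of the sample, the seed being fixed. We set
\[
R_n=\sup_{f\in\Sigma}\E\|f_n-f\|^2,\qquad \Delta_n=\sup_{f\in\Sigma}\E\|f_n-\bar f_n\|^2 .
\]
Since $\bar f_n$ is the conditional expectation of $f_n$ given the order statistics and the seed,
\[
MISE[f_n]=MISE[\bar f_n]+\E\|f_n-\bar f_n\|^2 .
\]
Thus $\Delta_n$ measures the part of the risk that is due to the order. The letters $c,C$ denote positive constants, which may change from line to line and never depend on the sample size or on $f$.

\section{Main results}\label{sec:main}
We begin with real-valued states, then count bits, and finally relax the invariance.

\subsection{Real-valued states}
\begin{theor}[No smooth compression]\label{th:smooth}
Let a non-randomized recursive estimator satisfy $(A2)$. Suppose that for one value of $n$ the state $S_n$ is a vector of $\R^D$, and that on some nonempty open subset of $(0,1)^n$ it is a $C^\infty$ function of the data with Jacobian of rank less than $n$. Then there is a positive $C^\infty$ density $f\in\Sigma$ under which $\|f_N-f\|$ does not tend to $0$ in probability as $N\to\infty$.
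\end{theor}

The rank condition is automatic when $D<n$. This threshold is exact, since $n$ numbers can hold the sample. The theorem is in the spirit of the Darmois--Koopman--Pitman theorem \citep{Koo36}, with symmetry and consistency in place of sufficiency. It shows that a consistent order-invariant estimator can compress the data only by irregular operations, such as the reading of deep digits in \eqref{eq:level}.

\subsection{$MISE$ with sublinear memory}
The bias and the variance of one level are as follows.

\begin{prop}\label{pr:level}
Let $(A1)$ hold. For every level and every $x\in[0,1]$,
\[
|\E Z(X_1;x)-f(x)|\le Cm^{-s},\qquad \E Z(X_1;x)^2\le \frac{Cm}{p},
\]
where $C$ depends only on $s$ and $L$. Hence the mean squared error of \eqref{eq:level} at $x$ is at most $C(m^{-2s}+m/(np))$.
\end{prop}

The next theorem is the central result.

\begin{theor}[Optimal rate under order invariance]\label{th:rate}
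Let $0<\mu<1$.
\begin{enumerate}
\item Under $(A1)$--$(A4)$, there is $c=c(s,L,\mu,A)>0$ such that
\[
R_n\ge c\,n^{-2s\mu/(2s\mu+1)}\qquad\text{for all }n\ge1 .
\]
\item Count the labels of all the levels $(m,m^{r+2},m^{1-1/\mu})$, $m=1,2,4,\dots$, and let $f_n$ be the estimator \eqref{eq:level} of the level with $m\le n^{\mu/(2s\mu+1)}<2m$. This non-randomized recursive estimator satisfies $(A2)$--$(A4)$ for some $A$, and
\[
\sup_{f\in\Sigma}\ \sup_{x\in[0,1]}\E\big(f_n(x)-f(x)\big)^2\le C\,n^{-2s\mu/(2s\mu+1)} .
\]
\end{enumerate}
\end{theor}

\begin{rem}
The exponent can be understood as follows. A grid of $m$ cells fits in memory only from time $m^{1/\mu}$ on. Up to that time, only about $m$ observations can be recorded on it. Symmetry imposes the same proportion $p=m^{1-1/\mu}$ on all later observations, even when memory has become plentiful. Balancing $m^{-2s}$ with $m/(np)=m^{1/\mu}/n$ gives the rate. Part~1 shows that no other encoding of the data does better.
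\end{rem}

\begin{rem}
The estimator of Part~2 may be replaced by its $L^2$ projection on the closed convex set of densities. The result is nonnegative, integrates to one, satisfies $(A2)$--$(A4)$, and has no larger $MISE$.
\end{rem}

\subsection{$MISE$ with arbitrary finite memory}
As $\mu\to1$, the exponent in Theorem~\ref{th:rate} tends to the classical one. The classical rate itself is never reached.

\begin{theor}[Series test]\label{th:series}
Let $(A1)$ hold.
\begin{enumerate}
\item Under $(A2)$ and $(A3)$, $n^{2s/(2s+1)}R_n\to\infty$.
\item Let $(e_n)$ be a nonincreasing sequence in $(0,1]$, with $e_n\ge n^{-1/2}$ for large $n$. There is a recursive estimator satisfying $(A2)$, $(A3)$, $\sup_{f\in\Sigma}\E\len(S_1)<\infty$ and
\[
R_n=O\big((ne_n)^{-2s/(2s+1)}\big)
\]
if and only if $\sum_ne_n/n<\infty$. In that case it can be taken non-randomized, with $\sup_{f\in\Sigma}\E\len(S_n)=O(n)$.
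\end{enumerate}
\end{theor}

For instance, with finite expected memory, an effective sample size $n/(\log n)^a$ is attainable exactly when $a>1$.

\subsection{The smallest dependence on the order}
We now drop $(A2)$ and require the classical rate instead.

\begin{theor}\label{th:gap}
Let $1/(2s+1)<\mu<1$ and $\kappa=1/(\mu(2s+1))$.
\begin{enumerate}
\item If $(A1)$, $(A3)$ and $(A4)$ hold and $R_n=O(n^{-2s/(2s+1)})$, then for all large $n$
\[
\Delta_n\ge c\,n^{-2s/(2s+1)}\,n^{\kappa-1}.
\]
\item Some non-randomized estimator satisfies these hypotheses and has
\[
\Delta_n=O\big(n^{-2s/(2s+1)}\,n^{\kappa-1}(\log n)^{1/\mu}\big).
\]
\end{enumerate}
\end{theor}

The unavoidable effect of the order is therefore that of losing about $n^\kappa$ observations out of $n$. It can be made a vanishing fraction of the risk. Removing it entirely changes the rate.

\subsection{Consequences for some classical estimators}
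Vitale's estimator, Leblanc's estimator and the kernel estimator are symmetric. By Part~1 of Theorem~\ref{th:series}, whenever such an estimator is tuned to have the classical rate on $\Sigma$, it has no exact recursive form with finitely many bits per state.

The state of the estimator of \cite{Sla19} is a polynomial of degree of order $n^{2/9}$, whose coefficients are piecewise constant in the data. By Theorem~\ref{th:smooth}, no consistent estimator with a state of this kind is order-invariant. This holds whatever the stepsizes, the orders and the bias correction, linear or not.

\section{Applications}\label{sec:app}
\subsection{Merging summaries}
A common way to pool data held at several sites is to compute a summary $\Phi(X_1)\oplus\dots\oplus\Phi(X_n)$, where $\oplus$ is associative and commutative \citep{Fel06}. Any estimator based on such a summary is recursive and satisfies $(A2)$. Conversely, the counts in Theorem~\ref{th:rate} are merged by addition, and no site needs to know the total sample size. Hence $n^{-2s\mu/(2s\mu+1)}$ is also the exact optimal rate for summaries of this type that use $O(n^\mu)$ bits on average for $n$ points. The counts can also be subtracted, so a given observation can be removed exactly.

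\subsection{Densities with four derivatives}
Table~\ref{tab} evaluates the results at $s=4$; its entries are theoretical rates, not simulations. With $\sqrt n$ bits, order invariance cancels the whole gain from $n^{-4/5}$ to $n^{-8/9}$ that bias correction provides.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
Bits at time $n$ & $n^{2/9}$ & $n^{1/4}$ & $n^{1/2}$ & $n^{3/4}$\\ \hline
Best $R_n$ with order invariance & $n^{-16/25}$ & $n^{-2/3}$ & $n^{-4/5}$ & $n^{-6/7}$\\
Best $R_n$ without it & $n^{-8/9}$ & $n^{-8/9}$ & $n^{-8/9}$ & $n^{-8/9}$\\
Least $\Delta_n/R_n$ at rate $n^{-8/9}$ & $n^{-1/2}$ & $n^{-5/9}$ & $n^{-7/9}$ & $n^{-23/27}$
\end{tabular}
\caption{Optimal orders for $s=4$. The last row holds up to a logarithmic factor.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}
The dependence of recursive density estimators on the order of the data is not peculiar to the Robbins--Monro scheme. Removing it costs consistency when the state is a smooth compression of the sample. It costs a power of $n$ when the memory is $O(n^\mu)$ bits with $\mu<1$, and more than a logarithmic factor in sample size for any finite expected memory. In the last two cases, counts of Bernstein labels are optimal.

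Two questions are left open. There is a logarithmic gap in Theorem~\ref{th:gap}. Also, Theorems~\ref{th:rate} and~\ref{th:series} do not cover randomized estimators for which only the conditional law given the data is symmetric.

\appendix
\section{Proofs}\label{sec:proofs}
The lower bounds have two ingredients. Symmetry forces every early state to determine approximately a sum $\sum_i\xi(X_i)$, with one function $\xi$ for all times (Lemma~\ref{le:lin}). A short state can do so only if $\xi$ is usually close to a subspace of small dimension (Lemma~\ref{le:sub}). We start with a standard consequence of the orthogonal decomposition of \cite{Hoe48}.

\begin{lem}\label{le:hoe}
Let $G$ be a bounded symmetric $\R^m$-valued function of i.i.d.\ variables $U_1,\dots,U_k$. Put $V=\E|G-\E G|^2$ and $a(u)=\E[G\mid U_1=u]-\E G$. Then $k\,\E|a(U_1)|^2\le V$ and, for $1\le n\le k$,
\[
\E\Big|\E[G\mid U_1,\dots,U_n]-\E G-\sum_{i\le n}a(U_i)\Big|^2\le (n/k)^2\,V .
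\]
\end{lem}
\begin{proof}
Let $v_d$ be the second moment of the degenerate kernel of order $d$ in the decomposition. Then $v_1=\E|a(U_1)|^2$ and $V=\sum_{d\ge1}\binom kdv_d$. The left side of the display equals $\sum_{d\ge2}\binom ndv_d$, and $\binom nd\le(n/k)^d\binom kd$.
\end{proof}

The next lemma is a statement of inverse Littlewood--Offord type. Greedy selection is a familiar argument in that theory \citep{Tao09}.

\begin{lem}\label{le:sub}
Let $W$ be the sum of $n$ independent copies $\xi_1,\dots,\xi_n$ of a random vector $\xi\in\R^m$. Let $S$ be a random finite binary string with $\E\len(S)\le\beta$, and suppose that $\E|W-w(S)|^2\le D$ for some map $w$. Then for every integer $k\ge46(\beta+1)$ there is a linear subspace $H$ with $\dim H\le k$ and
\[
\PP\Big(\dist(\xi,H)>8\sqrt{D/k}\Big)\le \frac{2k}{n}.
\]
\end{lem}
\begin{proof}
We may assume $2k<n$. Put $\sigma=8\sqrt{D/k}$, so that $k\sigma^2/4=16D$. By Markov's inequality, with probability at least $1/2$ we have both $\len(S)\le4\beta$ and $|W-w(S)|\le2\sqrt D$. There are fewer than $2^{4\beta+1}$ strings of length at most $4\beta$. So $W$ falls in some fixed ball of radius $2\sqrt D$ with probability at least $2^{-4\beta-2}$.

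Let $\eta_i=\xi_i-\xi_i'$, where the $\xi_i'$ are further independent copies, and let the $\varepsilon_i$ be independent uniform signs. Then $\sum_i\varepsilon_i\eta_i$ has the law of the difference of two independent copies of $W$. Therefore
\begin{equation}\label{eq:ball}
\PP\Big(\Big|\sum_i\varepsilon_i\eta_i\Big|^2\le k\sigma^2/4\Big)\ge2^{-8\beta-4}.
\end{equation}

Suppose that $\PP(\dist(\eta_1,H)>\sigma)>2k/n$ for every subspace $H$ of dimension less than $k$. Go through $\eta_1,\dots,\eta_n$, and select a vector when its distance to the span of those already selected exceeds $\sigma$. Stop after $k$ selections. By Chernoff's bound, the probability of making fewer than $k$ selections is at most $\PP(\mathrm{Bin}(n,2k/n)<k)\le e^{-k/4}$.

Condition on $\eta_1,\dots,\eta_n$, assume that $k$ vectors $y_1,\dots,y_k$ were selected, and condition also on the signs of the other vectors. The Gram--Schmidt procedure gives orthonormal $z_1,\dots,z_k$ with $\langle y_l,z_l\rangle>\sigma$ and $\langle y_i,z_l\rangle=0$ for $i<l$. Reveal the signs of $y_k,y_{k-1},\dots,y_1$ in this order. The coordinate of $\sum_i\varepsilon_i\eta_i$ along $z_l$ equals the sign of $y_l$ times $\langle y_l,z_l\rangle$, plus a quantity already revealed. It thus exceeds $\sigma$ in absolute value with conditional probability at least $1/2$. Hence the event in \eqref{eq:ball} has conditional probability at most $\PP(\mathrm{Bin}(k,1/2)\le k/4)\le e^{-k/8}$.

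We get $2^{-8\beta-4}\le2e^{-k/8}$, that is, $k\le8(8\beta+5)\log2<46(\beta+1)$, a contradiction. So some $H'$ of dimension less than $k$ satisfies $\PP(\dist(\xi_1-\xi_1',H')>\sigma)\le2k/n$. By Fubini's theorem, this remains true with $\xi_1'$ replaced by some fixed vector $v$. Take $H=H'+\R v$.
\end{proof}

\subsection{A Bayesian reduction}\label{sub:bayes}
Let $\varphi=(\varphi_1,\dots,\varphi_m)^T$ be bounded orthonormal functions on $[0,1]$ with zero integrals, and put $f_\theta=1+\langle\theta,\varphi\rangle$. Let $\delta>0$ be such that $f_\theta\in\Sigma$ and $|f_\theta-1|\le1/2$ for all $\theta\in[-\delta,\delta]^m$. Under the prior $\Pi$, the coordinates of $\theta$ are independent, with density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$.

Fix a sample size $N$ and a value of the seed. Let $g=g(X_1,\dots,X_N)$ be the projection of $\int f_N\varphi$ on $[-\delta,\delta]^m$. It is a $1$-Lipschitz function of $f_N$, and $|g-\theta|\le\|f_N-f_\theta\|$. Put
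\[
\rho=\int\E_\theta|g-\theta|^2\,d\Pi(\theta).
\]
The mean of $\rho$ over the seed is at most $R_N$, which we may assume finite.

Let $J_\theta$ be the Jacobian matrix of the polynomial map $\theta\mapsto\E_\theta g$, and let $J=\int J_\theta\,d\Pi$. We integrate by parts, as in the van Trees inequality \citep{Gil95}. This gives $J-I=\int(\E_\theta g-\theta)\psi(\theta)^Td\Pi$, where $-\psi$ is the gradient of the logarithm of the prior density. The coordinates of $\psi$ are orthogonal in $L^2(\Pi)$ and have norm $\pi/\delta$. By Bessel's inequality,
\begin{equation}\label{eq:J}
\|J-I\|_F\le\pi\sqrt\rho/\delta .
\end{equation}
Symmetry has not been used so far. In the next lemma, it allows us to move to the front of the stream about half of the observations, chosen so that their law does not depend on $\theta$.

\begin{lem}\label{le:lin}
Let $(A2)$ hold, and let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. There is a bounded function $\xi:[0,1]\to\R^m$ with the following properties.
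\begin{enumerate}
\item[(a)] $\E[\xi(U_1)\varphi(U_1)^T]=J$ and $\E|\xi(U_1)|^2\le4N\rho$.
\item[(b)] For every $n\ge1$ there is a bounded measurable map $w_n$ such that
\[
\E\Big|\sum_{i\le n}\xi(U_i)-w_n\big(S_n(U_1,\dots,U_n)\big)\Big|^2\le4n^2\rho .
\]
\item[(c)] $\xi(u)$ is a function of $S_1(u)$.
\end{enumerate}
\end{lem}
\begin{proof}
Draw $\theta$ from $\Pi$ and, given $\theta$, draw $Y_1,Y_2,\dots$ independently from the density $f_{2\theta}$. Let $K$ be $\mathrm{Bin}(N,1/2)$, with $K$, $(U_i)$ and $(\theta,(Y_i))$ independent. Since $f_\theta=\frac12+\frac12f_{2\theta}$ and $g$ is symmetric, the pair $(\theta,g(X_1,\dots,X_N))$ has the law of $(\theta,g(U_1,\dots,U_K,Y_1,\dots,Y_{N-K}))$. For $0\le k\le N$ define
\[
G_k(u_1,\dots,u_k)=\E\big[g(u_1,\dots,u_k,Y_1,\dots,Y_{N-k})-\theta\big].
\]
This function is symmetric. Let $V_k$ and $a_k$ be attached to it as in Lemma~\ref{le:hoe}, with $V_0=0$ and $a_0=0$. Jensen's inequality gives $\E V_K\le\E|G_K(U_1,\dots,U_K)|^2\le\rho$. We set
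\[
\xi(u)=2\,\E[Ka_K(u)].
\]

For small $t\in\R^m$ we have $f_{\theta+t}=\frac12f_{2t}+\frac12f_{2\theta}$. Using the symmetry of $g$ again, and $\E\theta=0$, we obtain
\[
\int\E_{\theta+t}\,g\,d\Pi(\theta)=\sum_k\PP(K=k)\int G_k(u_1,\dots,u_k)\prod_{i\le k}f_{2t}(u_i)\,du .
\]
Differentiating at $t=0$ and using $\int\varphi=0$ gives $J=\int\xi\varphi^T$. By Lemma~\ref{le:hoe}, $\int|\xi|^2\le4\,\E[K^2\int|a_K|^2]\le4\,\E[KV_K]\le4N\rho$. This proves (a).

For $k\ge n$, put $w_{n,k}=\E[G_k\mid U_1,\dots,U_n]-\E G_k$. This is a function of $S_n(U_1,\dots,U_n)$, because $g$ depends on its first $n$ arguments only through the state. The case $n=1$ gives (c). For $k<n$, put $w_{n,k}=0$. For every $k\ge1$,
\[
\E\Big|\sum_{i\le n}a_k(U_i)-w_{n,k}\Big|^2\le(n/k)^2V_k .
\]
For $k\ge n$ this is Lemma~\ref{le:hoe}. For $k<n$ the left side is $n\int|a_k|^2\le(n/k)V_k$. Now (b) follows from Jensen's inequality, with $w_n=2\sum_k\PP(K=k)\,k\,w_{n,k}$.
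\end{proof}

Except in the proof of Theorem~\ref{th:smooth}, we use the usual family of bumps. Let $\phi$ be a $C^\infty$ function with compact support in $(0,1)$, $\int\phi=0$ and $\int\phi^2=1$. Take
\[
\varphi_j(x)=\sqrt m\,\phi(mx-j+1),\qquad\delta=c_0m^{-s-1/2}.
\]
The conditions on $f_\theta$ hold for all $m$ if $c_0=c_0(s,L)$ is small, and $|\varphi(x)|\le C\sqrt m$. Put $c_1=c_0^2/(16\pi^2)$. If $\rho\le c_1m^{-2s}$, then \eqref{eq:J} gives $\|J-I\|_F\le\sqrt m/4$. If moreover $\dim H\le m/2$ and $Q$ is the orthogonal projection on $H^\perp$, then
\[
\frac m4\le\tr Q-\sqrt m\,\|J-I\|_F\le\tr(QJ)=\E\langle Q\xi(U_1),\varphi(U_1)\rangle\le C\sqrt m\,\E|Q\xi(U_1)| .
\]
We have shown that, under $(A2)$,
\begin{equation}\label{eq:far}
\rho\le c_1m^{-2s}\ \text{ and }\ \dim H\le m/2\quad\Longrightarrow\quad\E\dist(\xi(U_1),H)\ge c\sqrt m .
\end{equation}

\subsection{Proof of Theorem~\ref{th:smooth}}
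Shrink the open set so that it is a product of pairwise disjoint intervals on which the Jacobian of $S_n$ has constant rank. Shrinking it again, we find a smooth vector field in the kernel of the Jacobian, one of whose coordinates, say the $l$-th, is positive. Multiply this field by a nonzero nonnegative smooth function with compact support in the set, and call the product $v$. Let $h=\operatorname{div}v$.

For smooth $w$, integration by parts gives $\int h\,w(S_n)=-\int\langle v,\nabla(w\circ S_n)\rangle=0$. The image under $S_n$ of the signed measure $h(u)\,du$ is therefore zero. So $\int h\,w(S_n)=0$ for every bounded measurable $w$.

Let $\varphi$ be the sum of the $n$ one-dimensional marginals of $h$. It is smooth and has integral zero. It is not identically zero, because the marginals have disjoint supports and $\int u_lh=-\int v_l\ne0$. Rescale $v$ so that $\|\varphi\|=1$, and apply Subsection~\ref{sub:bayes} with $m=1$ and a small fixed $\delta$. By Lemma~\ref{le:lin},
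\[
|J|=\Big|\int\xi\varphi\Big|=\Big|\int h(u)\Big(\sum_{i\le n}\xi(u_i)-w_n(S_n(u))\Big)du\Big|\le2n\|h\|\sqrt\rho .
\]
Together with \eqref{eq:J}, this yields $1\le(2n\|h\|+\pi/\delta)\sqrt\rho$ for every $N$. If $f_N$ were consistent at every $f_\theta$, dominated convergence would give $\rho\to0$ as $N\to\infty$, which is impossible. \qed

\subsection{Proof of Proposition~\ref{pr:level}}
Let $\pi_{jk}$ be the probability of the label $(j,k)$. In an interval $[i/M,(i+1)/M)\subset I_j$, the points with this label form an interval of length $p\,b_k(r,mi/M-j)/M$. Hence $\pi_{jk}\le Lp/m$, which gives the bound on $\E Z^2$.

On $[i/M,(i+1)/M)$, the oscillation of $f$ is at most $LM^{-\min(s,1)}$, and that of $y\mapsto b_k(r,my-j)$ is at most $Cm/M$. Both are at most $Cm^{-s}$, since $M\ge m^{r+2}$. Summing over $i$, we get
\[
\Big|\frac{\pi_{jk}}p-\int_{I_j}f(y)b_k(r,my-j)\,dy\Big|\le Cm^{-s-1}.
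\]
So, for $x\in I_j$, $\E Z(X_1;x)$ is within $Cm^{-s}$ of
\[
P_jf(x)=\sum_{k=0}^rd_k(mx-j)\;m\int_{I_j}f(y)b_k(r,my-j)\,dy .
\]
By duality, $P_j$ fixes the polynomials of degree at most $r$. Its norm for the uniform norm on $I_j$ is at most $\sum_k\sup_{[0,1]}|d_k|$. Comparing $f$ with its Taylor polynomial at $j/m$ gives $|P_jf-f|\le Cm^{-s}$ on $I_j$. \qed

\subsection{Proof of Theorem~\ref{th:rate}}
\emph{Part 1.} Fix $N$, and define the integer $q\ge0$ by $2^q\le N^{1/(2s\mu+1)}<2^{q+1}$. For $0\le j\le q$ set
\[
\beta_j=\frac{3A}{1-2^{-\mu/2}}\,2^{\mu(q+j)/2},\qquad k_j=\lceil46(\beta_j+1)\rceil,\qquad\text{and let}\quad m=2\sum_{j=0}^qk_j .
\]
Summing geometric series gives $m\le C2^{\mu q}$ and $\sum_j\sqrt{k_j}\le C\sqrt m$.

We use the family of $m$ bumps. By Markov's inequality, the seeds with $\rho>3R_N$ have probability at most $1/3$. The seeds for which the mean length of $S_{2^j}$ under the uniform density exceeds $\beta_j$ for some $j\le q$ have probability at most $\sum_jA2^{\mu j}/\beta_j\le1/3$. Fix a seed outside both sets. If $\rho>c_1m^{-2s}$, then $R_N\ge c2^{-2s\mu q}$, and the claim follows. Assume therefore that $\rho\le c_1m^{-2s}$.

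For each $j$, apply Lemma~\ref{le:lin}(b) and Lemma~\ref{le:sub} with $n=2^j$, $D=4^{j+1}\rho$ and $k=k_j$. This gives a subspace $H_j$ of dimension at most $k_j$. Let $H=H_0+\dots+H_q$, so that $\dim H\le m/2$, and let $Y=\dist(\xi(U_1),H)$. Then
\[
\PP(Y>\sigma_j)\le2^{1-j}k_j,\qquad\text{where}\quad\sigma_j=2^{j+4}\sqrt{\rho/k_j}.
\]
By considering the first $j$, if any, with $Y\le\sigma_j$, we see that
\[
Y\le\sigma_0+\sum_{j<q}\sigma_{j+1}\mathbb I_{\{Y>\sigma_j\}}+Y\,\mathbb I_{\{Y>\sigma_q\}} .
\]
Take expectations. We use $k_{j+1}\ge k_j$ in the sum. For the last term we use the Cauchy--Schwarz inequality and $\E Y^2\le4N\rho$. This gives
\[
\E Y\le16\sqrt\rho+64\sqrt\rho\sum_{j<q}\sqrt{k_j}+\big(4N\rho\,2^{1-q}k_q\big)^{1/2}\le C\big(\rho\,m\,N2^{-q}\big)^{1/2},
\]
since $2^q\le N$. On the other hand, $\E Y\ge c\sqrt m$ by \eqref{eq:far}. Hence $3R_N\ge\rho\ge c\,2^q/N\ge c\,N^{-2s\mu/(2s\mu+1)}$.

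\medskip\noindent\emph{Part 2.} Write $m_\ell=2^\ell$ and $p_\ell=m_\ell^{1-1/\mu}$. Since $\sum_\ell p_\ell<\infty$, the points retained by infinitely many levels form a null set. We declare that these points are retained by no level. The family of all counts then has finite support, is updated recursively, and is symmetric in the data. By Proposition~\ref{pr:level}, the mean squared error is at most $C(m^{-2s}+m^{1/\mu}/n)$, which has the stated order.

It remains to encode the counts. Put $\lambda_\ell=np_\ell/m_\ell=nm_\ell^{-1/\mu}$. Level $\ell$ has $(r+1)m_\ell$ counts, each with mean at most $L\lambda_\ell$. Give a finitely supported family $(n_{\ell jk})$ the weight
\[
\prod_{\ell,j,k}\frac1{1+\lambda_\ell}\Big(\frac{\lambda_\ell}{1+\lambda_\ell}\Big)^{n_{\ell jk}} .
\]
This is a product of geometric laws. Since $\sum_\ell m_\ell\lambda_\ell<\infty$, the weights are positive and sum to one. By Kraft's inequality, there is an injective binary code whose lengths are at most $1-\log_2(\text{weight})$. Let $S_n$ be the codeword of the counts. Then
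\[
\E\len(S_n)\le1+C\sum_\ell m_\ell\,h(\lambda_\ell)=1+Cn^\mu\sum_\ell\lambda_\ell^{-\mu}h(\lambda_\ell),
\]
where $h(\lambda)=\log(1+\lambda)+\lambda\log(1+1/\lambda)$. For each $a\in(0,1)$, we have $h(\lambda)\le C_a\lambda^a$ on $(0,\infty)$. Use some $a<\mu$ when $\lambda_\ell\ge1$, and some $a>\mu$ when $\lambda_\ell<1$. As $(\lambda_\ell)$ is geometric, the last sum is bounded uniformly in $n$. \qed

\subsection{Proof of Theorem~\ref{th:series}}
Let $\tau_\ell=\PP(\len(S_1)\ge\ell)$ under the uniform density. Given $N$ and $\ell\ge1$, use the family of $m=2^{\ell+1}$ bumps. Choose a seed for which $\rho\le3R_N$ and the conditional probability of $\{\len(S_1)\ge\ell\}$ is at most $3\tau_\ell$. By Lemma~\ref{le:lin}(c), $\xi$ takes fewer than $m/2$ values on $\{\len(S_1)<\ell\}$. Let $H$ be their span. By the Cauchy--Schwarz inequality, $\E\dist(\xi(U_1),H)\le(12N\rho\,\tau_\ell)^{1/2}$. Comparing with \eqref{eq:far}, we find $c_2,c_3>0$ such that, for all $N$ and $\ell$,
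\begin{equation}\label{eq:tail}
R_N\le c_22^{-2s\ell}\quad\Longrightarrow\quad\tau_\ell\ge c_3\,2^{(2s+1)\ell}/N .
\end{equation}

\emph{Part 1.} Suppose that $R_N\le CN^{-2s/(2s+1)}$ for infinitely many $N$. For such $N$, apply \eqref{eq:tail} with the largest $\ell$ satisfying $CN^{-2s/(2s+1)}\le c_22^{-2s\ell}$. It follows that $\tau_\ell\ge c$ for arbitrarily large $\ell$. But $\tau_\ell\to0$ by $(A3)$.

\emph{Part 2, necessity.} Let $N_\ell$ be the first $N$ with $Ne_N\ge C'2^{(2s+1)\ell}$. If the constant $C'$ is large enough, the hypothesis of \eqref{eq:tail} holds at $N=N_\ell$ for all large $\ell$. Since $Ne_N\le(N-1)e_{N-1}+1$, we also have $N_\ell e_{N_\ell}\le2C'2^{(2s+1)\ell}$ for large $\ell$. This has two consequences. First, $\tau_\ell\ge c\,e_{N_\ell}$ by \eqref{eq:tail}. Second, $N_\ell\le\Lambda^\ell$ for some integer $\Lambda\ge2$, because $Ne_N\ge\sqrt N$ for large $N$. Hence $e_{\Lambda^\ell}\le C\tau_\ell$ for large $\ell$. Now $\sum_{\ell\ge1}\tau_\ell=\E\len(S_1)<\infty$, so $\sum_ne_n/n<\infty$ by Cauchy's condensation test.

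\emph{Part 2, sufficiency.} Let $n_i=2^{2^i}$ for $i\ge0$. Two applications of the condensation test give $\sum_i2^ie_{n_i}<\infty$. Let group $i$ consist of the levels $(m,n_{i+1}^{r+2},e_{n_i})$ with $m\le n_{i+1}$. The levels of one group retain the same points, and an observation is retained with probability at most $Le_{n_i}$. As before, we discard the null set of points retained by infinitely many groups.

The index $i$ and all the labels of a point in group $i$ fit in a self-delimiting record of $C2^i$ bits. Indeed, the finest cell determines the other cells, and there are $2^{i+1}+1$ Bernstein indices. Let $S_n$ be the list of all records produced so far. Then $\E\len(S_n)\le Cn\sum_i2^ie_{n_i}=O(n)$.

For large $n$ with $n_i\le n<n_{i+1}$, output the estimator \eqref{eq:level} of the level in group $i$ with $m\le(ne_n)^{1/(2s+1)}<2m$. For the remaining $n$, output the uniform density. This estimator is symmetric. Since $e_{n_i}\ge e_n$, Proposition~\ref{pr:level} bounds its risk by $C(m^{-2s}+m/(ne_n))$, as required. \qed

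\subsection{Proof of Theorem~\ref{th:gap}}
\emph{Part 1.} Let $N$ be large, and use the family of $m=\lfloor\epsilon N^{1/(2s+1)}\rfloor$ bumps. The constant $\epsilon$ is chosen so that $R_N\le c_1m^{-2s}$. We also have $NR_N\le Cm$. Lemma~\ref{le:lin} is not available, so we work at one value of $(\omega,\theta)$. Let $\bar g$ be the average of $g$ over the orderings, and put
\[
V=\E_\theta|g-\theta|^2,\qquad\Gamma=\E_\theta|g-\bar g|^2,\qquad\xi(x)=N\big(\E_\theta[\bar g\mid X_1=x]-\E_\theta g\big).
\]
Then $J_\theta=\int\xi\varphi^T$. Lemma~\ref{le:hoe} gives $\E_\theta|\xi(X_1)|^2\le NV$. Since $f_\theta\ge1/2$, Bessel's inequality gives $\|J_\theta\|_F^2\le2NV$. For $n\le N$, the variable $w=N(\E_\theta[g\mid X_1,\dots,X_n]-\E_\theta g)$ is a function of $S_n$. Applying Lemma~\ref{le:hoe} to $\bar g$, we get
\begin{equation}\label{eq:D}
\E_\theta\Big|\sum_{i\le n}\xi(X_i)-w\Big|^2\le D:=2n^2V+2N^2\Gamma .
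\end{equation}

We now select $(\omega,\theta)$, with $\theta$ drawn from $\Pi$. The mean of $V$ is at most $R_N$. Next, $2\Gamma$ is the mean squared change of $g$ under a uniform random permutation of the sample, and the same identity holds for $f_N$. As $g$ is a $1$-Lipschitz function of $f_N$, the mean of $\Gamma$ is at most $\Delta_N$. By \eqref{eq:J} and Jensen's inequality, the mean of $\tr J_\theta$ is at least $3m/4$. Its second moment is at most $2mNR_N\le Cm^2$. Hence $\tr J_\theta\ge m/2$ with probability at least $c$. By Markov's inequality, there is a constant $C_1$ such that, for any prescribed $n$, some pair $(\omega,\theta)$ satisfies
\begin{equation}\label{eq:good}
\tr J_\theta\ge m/2,\qquad NV\le C_1m,\qquad\Gamma\le C_1\Delta_N,\qquad\E_\theta\len(S_n)\le C_1n^\mu .
\end{equation}

Consider such a pair, and let $k=\lfloor m/(32C_1)\rfloor$. If $\dim H\le k$ and $Q$ is the orthogonal projection on $H^\perp$, then $\tr(QJ_\theta)\ge m/2-\sqrt k\,\|J_\theta\|_F\ge m/4$. As in the proof of \eqref{eq:far}, and using $f_\theta\ge1/2$, we deduce $\E_\theta|Q\xi(X_1)|\ge c\sqrt m$. Let $\zeta=\sum_{i\le T}\xi(X_i)$, where $T\ge1$. The summands are centered. Symmetrization and Khintchine's inequality in Euclidean space give
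\[
\E_\theta|Q\zeta|\ge c\,\E_\theta\Big(\sum_{i\le T}|Q\xi(X_i)|^2\Big)^{1/2}\ge c\sqrt T\,\E_\theta|Q\xi(X_1)|\ge c\sqrt{Tm}.
\]
Also $\E_\theta|Q\zeta|^2\le C_1Tm$. By the Paley--Zygmund inequality, there is $c_4>0$, independent of $n$, $T$ and $H$, such that
\begin{equation}\label{eq:PZ}
\PP_\theta\big(\dist(\zeta,H)>c_4\sqrt{Tm}\big)\ge c_4 .
\end{equation}

Let $n'=\lceil4k/c_4\rceil$, let $T$ be the largest integer with $46(C_1(n'T)^\mu+1)\le k$, and prescribe $n=n'T$. Since $\mu<1$, we have $T\to\infty$, and $n$ is of exact order $m^{1/\mu}$, hence of exact order $N^\kappa=o(N)$. The sum in \eqref{eq:D} is a sum of $n'$ independent copies of $\zeta$. By Lemma~\ref{le:sub}, some $H$ with $\dim H\le k$ satisfies $\PP_\theta(\dist(\zeta,H)>8\sqrt{D/k})\le c_4/2$. In view of \eqref{eq:PZ}, this forces $8\sqrt{D/k}\ge c_4\sqrt{Tm}$, so that $D\ge c\,nm$. By \eqref{eq:good}, $n^2V\le C_1n^2m/N=o(nm)$. Therefore $C_1\Delta_N\ge\Gamma\ge c\,nm/N^2$, which is the claim.

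\medskip\noindent\emph{Part 2.} We open each level before it is needed, as in the pre-estimation strategy of \cite{Qua22}. Let the level $(2^\ell,2^{\ell(r+2)},1)$ count only the observations with index greater than $\nu_\ell=\lfloor(\ell2^\ell)^{1/\mu}\rfloor$. The levels open at time $n$ satisfy $\ell2^\ell<n^\mu$. In total they have at most $Cn^\mu/\log(n+1)$ counts, each at most $n$. Thus $(A3)$ and $(A4)$ hold.

At time $n$, take $\ell$ with $m=2^\ell\le n^{1/(2s+1)}<2m$. Then $\nu_\ell=O(n^\kappa(\log n)^{1/\mu})=o(n)$. For large $n$ set
\[
f_n=\frac1{n-\nu_\ell}\sum_{\nu_\ell<i\le n}Z(X_i;\cdot),
\]
and for the remaining $n$ output the uniform density. Proposition~\ref{pr:level} gives $R_n=O(n^{-2s/(2s+1)})$. Moreover $\bar f_n=n^{-1}\sum_{i\le n}Z(X_i;\cdot)$ for large $n$, so
\[
\E\|f_n-\bar f_n\|^2=\Big(\frac1{n-\nu_\ell}-\frac1n\Big)\int_0^1\operatorname{Var}Z(X_1;x)\,dx\le\frac{C\nu_\ell\,m}{n^2}.
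\]
This is the stated bound. \qed

\begin{thebibliography}{99}

\bibitem[arXiv:2612.28764(2026)]{Ord26}
arXiv:2612.28764 (2026), `Order-invariant online learning forces an exponential family', preprint.

\bibitem[Feldman et al.(2006)]{Fel06}
Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C. and Svitkina, Z. (2006), `On the complexity of processing massive, unordered, distributed data', arXiv:cs/0611108.

\bibitem[Flajolet and Martin(1985)]{Fla85}
Flajolet, P. and Martin, G. N. (1985), `Probabilistic counting algorithms for data base applications', \textit{Journal of Computer and System Sciences}, {\bf 31}, 182--209.

\bibitem[Gill and Levit(1995)]{Gil95}
Gill, R. D. and Levit, B. Y. (1995), `Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound', \textit{Bernoulli}, {\bf 1}, 59--79.

\bibitem[Hall and Patil(1994)]{Hal94}
Hall, P. and Patil, P. (1994), `On the efficiency of on-line density estimators', \textit{IEEE Transactions on Information Theory}, {\bf 40}, 1504--1512.

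\bibitem[Hoeffding(1948)]{Hoe48}
Hoeffding, W. (1948), `A class of statistics with asymptotically normal distribution', \textit{Annals of Mathematical Statistics}, {\bf 19}, 293--325.

\bibitem[Koopman(1936)]{Koo36}
Koopman, B. O. (1936), `On distributions admitting a sufficient statistic', \textit{Transactions of the American Mathematical Society}, {\bf 39}, 399--409.

\bibitem[Leblanc(2010)]{Leb10}
Leblanc, A. (2010), `A bias-reduced approach to density estimation using Bernstein polynomials', \textit{Journal of Nonparametric Statistics}, {\bf 22}, 459--475.

\bibitem[Li et al.(2014)]{Li14}
Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014), `Turnstile streaming algorithms might as well be linear sketches', \textit{Proceedings of STOC 2014}.

\bibitem[Mokkadem et al.(2009)]{Mok09}
Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009), `The stochastic approximation method for the estimation of a multivariate probability density', \textit{Journal of Statistical Planning and Inference}, {\bf 139}, 2459--2478.

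\bibitem[Parzen(1962)]{Par62}
Parzen, E. (1962), `On estimation of a probability density function and mode', \textit{Annals of Mathematical Statistics}, {\bf 33}, 1065--1076.

\bibitem[Pettie et al.(2021)]{Pet21}
Pettie, S., Wang, D. and Yin, L. (2021), `Non-mergeable sketching for cardinality estimation', \textit{Proceedings of ICALP 2021}.

\bibitem[Quan and Lin(2022)]{Qua22}
Quan, M. and Lin, Z. (2022), `Optimal one-pass nonparametric estimation under memory constraint', arXiv:2208.08668.

\bibitem[Robbins and Monro(1951)]{Rob51}
Robbins, H. and Monro, S. (1951), `A stochastic approximation method', \textit{Annals of Mathematical Statistics}, {\bf 22}, 400--407.

\bibitem[Rosenblatt(1956)]{Ros56}
Rosenblatt, M. (1956), `Remarks on some nonparametric estimates of a density function', \textit{Annals of Mathematical Statistics}, {\bf 27}, 832--837.

\bibitem[Slaoui and Jmaei(2019)]{Sla19}
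Slaoui, Y. and Jmaei, A. (2019), `Recursive density estimators based on Robbins-Monro's scheme and using Bernstein polynomials', arXiv preprint, April 2019.

\bibitem[Tao and Vu(2009)]{Tao09}
Tao, T. and Vu, V. (2009), `Inverse Littlewood--Offord theorems and the condition number of random discrete matrices', \textit{Annals of Mathematics}, {\bf 169}, 595--632.

\bibitem[Tokdar et al.(2009)]{Tok09}
Tokdar, S. T., Martin, R. and Ghosh, J. K. (2009), `Consistency of a recursive estimate of mixing distributions', \textit{The Annals of Statistics}, {\bf 37}, 2502--2522.

\bibitem[Tsybakov(2009)]{Tsy09}
Tsybakov, A. B. (2009), \textit{Introduction to Nonparametric Estimation}, Springer, New York.

\bibitem[Vitale(1975)]{Vit75}
Vitale, R. A. (1975), `A Bernstein polynomial approach to density function estimation', \textit{Statistical Inference and Related Topics}, {\bf 2}, 87--99.

\bibitem[Wolverton and Wagner(1969)]{Wol69}
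Wolverton, C. T. and Wagner, T. J. (1969), `Asymptotically optimal discriminant functions for pattern classification', \textit{IEEE Transactions on Information Theory}, {\bf 15}, 258--265.

\bibitem[Wu et al.(2026)]{Wu26}
Wu, Z., Wang, Z. and Deng, M. (2026), `The cost of working memory in streaming mean estimation', arXiv:2610.39540.

\bibitem[Yamato(1971)]{Yam71}
Yamato, H. (1971), `Sequential estimation of a continuous probability density function and mode', \textit{Bulletin of Mathematical Statistics}, {\bf 14}, 1--12.

\bibitem[Zhu and Lafferty(2017)]{Zhu17}
Zhu, Y. and Lafferty, J. (2017), `Quantized minimax estimation over Sobolev ellipsoids', arXiv:1503.07368.

\end{thebibliography}
\end{document}
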